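\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\hS}{\widehat S}
\newcommand{\Var}{\operatorname{Var}}

\title{Auditing External Discoveries: A Square-Root Law for\\
Conditional Independence Testing with Untrusted External Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large external cohort can propose many conditional associations, but they need not hold in the internal population. We ask how many internal observations are needed to confirm $m$ such proposals without trusting the external data. The covariate law is assumed known, and is a product measure, a Gaussian law with bounded condition number, or a Markov random field with bounded chromatic number. We construct a \textbf{conditional randomization audit} that keeps the false discovery proportion below $q$ with a prescribed probability, in finite samples, for every response law and every external input. Suppose the internal law is at Hellinger distance at least $\varepsilon$ from all laws that make a given small fraction of the proposals null, and the externally fitted model is within $\chi^2$ divergence $cq\varepsilon^2$ of it. Then the audit confirms all but a comparable fraction of the proposals from $O(\sqrt m/(q\varepsilon^2))$ internal observations. No linearity, smoothness, sparsity or prior is imposed on the response. For $m^{-1/2}\le q\le1/64$, the sample size and the tolerated heterogeneity are both optimal in order in the worst case. For unrestricted covariate laws the result fails. Thus $n$ internal observations can confirm order $n^2$ discoveries, whereas for a binary response knockoff filters make $O(n)$, whatever side information they use.
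\end{abstract}

\section{Introduction}

Let $Y$ be a response, $X=(X_1,\dots,X_m)$ a vector of candidate variables, and $Z$ all remaining covariates. We consider the conditional independence (CI) hypotheses
\[
H_j:\ X_j\ci Y\mid (X_{-j},Z),\qquad j=1,\dots,m,
\]
in an \emph{internal} population from which few observations are available. The candidates, and a model of how they affect $Y$, come from a much larger \emph{external} cohort. This situation is common in genomics, where findings from a well-studied ancestry group must be checked in an under-represented one.

\subsection{Borrowing with Trust}

When the covariate law is known, the conditional randomization test (CRT) of \citet{candes} is valid for every response law. \citet{zhang} showed how to raise its power with a heterogeneous external cohort. Their procedure, CRT*, combines an internal and an external statistic. Its type-I error bound vanishes only if the conditional mutual information in the external population is $o(1/n_{\mathrm E})$, where $n_{\mathrm E}$ is the external sample size. The populations may therefore differ in many ways, but they must nearly agree on whether the null holds. Often this agreement is exactly what the internal study is meant to check.

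\subsection{Borrowing without Trust}

For one hypothesis, little can be gained without such an assumption \citep[cf.][]{kopp}. Let $P$ be the internal law and $P'$ a null law. A level-$\alpha$ test that is valid for all external data has power at most $\alpha+\sqrt n\,\dH(P,P')$, where $\dH$ is the Hellinger distance. Consider
\begin{equation}\label{eq:linear}
Y=\frac b{\sqrt m}\sum_{j=1}^mX_j+e,\qquad (X,e)\sim N(0,I_{m+1}),\quad 0<b\le1 .
\end{equation}
If $n=o(m)$, no $H_j$ can be tested with nontrivial power, even when the external cohort is infinite and has the same law.

Controlling the proportion of false discoveries requires less: it suffices to show that few members of a set are null. This leads to our question. \emph{For an arbitrary response law, how many internal observations does it take to confirm $m$ external discoveries?}

\subsection{The Conditional Randomization Audit}

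The answer is of order $\sqrt m$ (Table~\ref{tab}). Once a good external model is available, a response of any complexity is no harder to audit than the linear model \eqref{eq:linear}. All of our positive results assume a known covariate law that satisfies condition (A) below.
\begin{itemize}
\item \emph{A certificate for every response law.} Any fitted model yields one score per variable. Each score has mean zero under its own null, and under the fitted model the scores share the signal equally and are nearly uncorrelated (Theorem~\ref{thm:cert}). This is the main technical result.
\item \emph{Validity without trust.} False discoveries are controlled in finite samples, with no relation assumed between the cohorts (Theorem~\ref{thm:valid}).
\item \emph{The square-root law.} Order $\sqrt m$ internal observations suffice if large groups of candidates carry signal of constant order and the fitted model is within a small constant $\chi^2$ divergence of the truth (Theorem~\ref{thm:power}).
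\item \emph{Optimality.} The sample size and the tolerated heterogeneity cannot be improved in order, and some condition on the covariates is needed (Theorems~\ref{thm:lower} and~\ref{thm:design}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Procedure & External input & Covariates & Internal sample size\\
\midrule
Any valid procedure & none & independent & at least of order $2^{m/2}$\\
Knockoff filters & any & any & at least of order $m$\\
Any valid procedure & exact model & unrestricted & at least of order $m$\\
\textbf{Audit} & close model & condition (A) & \textbf{order $\sqrt m$, optimal}\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of confirming half of $m$ candidates, with the error level, the signal strength and the constants in (A) held fixed (Theorems~\ref{thm:power}--\ref{thm:other}).}
\label{tab}
\end{table}

\subsection{Related Work}

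The closest methods are the transfer knockoffs of \citet{li} and the adaptive knockoffs of \citet{ren}. They are valid for the internal population under arbitrary external data, but they need evidence on each reported variable. Floodgate \citep{floodgate} uses an untrusted regression function to bound the importance of one variable or group.

Bounding the number of nulls in a set is a standard route to error control \citep{goeman}. \citet{brennan} showed, for independent test statistics from a parametric family, that counting non-nulls is cheaper than identifying them. In their two-point Gaussian mixture, counting needs $m\gamma^4\gtrsim1$ for standardized effects $\gamma$. With $\gamma^2\asymp n/m$, this is the sequence-model form of our rate. For linear regression, related problems are treated by \citet{nickl}, \citet{carpentier} and \citet{fan}; the last paper learns the distribution of $m$ effects from $m^{1-o(1)}$ observations. In these works the model supplies one coefficient per hypothesis. A general response has no such coefficients, and our main task is to construct a substitute.

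That verifying an untrusted model can be cheaper than learning it is the theme of \citet{chiesa} and \citet{goldwasser}. Checking the whole model by an identity test costs the square root of the size of the sample space, which here is exponential in $m$ or infinite. Measuring tolerance by $\chi^2$ divergence follows \citet{acharya}.

Our scores use the drift of \citet{follmer}; see also \citet{lehec}. Stopping an information process to bound a Hellinger distance is classical \citep{jacod}. Our balancing step resembles the construction of \citet{fujishige}. The lower bound offsets signal against noise variance as in \citet{ingster}.

Section~\ref{sec:audit} presents the audit and its guarantees, Section~\ref{sec:limits} the lower bounds, and Section~\ref{sec:conc} a discussion. The Supplementary Materials contain the proofs.

\section{The Audit: Data Fusion without Trust}\label{sec:audit}

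All variables take values in standard Borel spaces. The internal law of $(X,Z)$, called the \emph{design}, is known. A \emph{law} means a distribution of $(X,Y,Z)$ with this marginal. We observe $n$ i.i.d.\ draws from an unknown law $P$.

The external data are independent of these draws, and we condition on them. They may select the $m$ candidates from any number of covariates. They also supply a fitted distribution of $Y$ given $(X,Z)$. Together with the internal design, this defines a law $Q$. We impose one condition, on the design only.

\begin{enumerate}
\item[(A)] The set $\{1,\dots,m\}$ is partitioned into $r$ blocks. For each block $\mathcal B$, put $Z'=(X_{-\mathcal B},Z)$. The design has a representation
\[
X_j=\phi_j(G_j,Z')\quad(j\in\mathcal B),\qquad G\sim N(0,\Sigma)\text{ independent of }Z',
\]
in which either (i) $\Sigma=I$, or (ii) $I\preceq\Sigma\preceq\kappa I$ and each $\phi_j(\cdot,z')$ is injective. Here $\kappa\ge1$.
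\end{enumerate}
Case (i) says that the variables of the block are independent given $Z'$; they may be discrete or vector-valued. So (A) holds with $r=\kappa=1$ when the candidates are independent given $Z$. It holds with $r=1$ for Gaussian and Gaussian-copula designs with condition number $\kappa$. It holds with $\kappa=1$ for any Markov random field on a graph of chromatic number $r$, with no mixing condition.

Write $\dH^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\dTV^2\le\dH^2\le\mathrm{KL}\le\chi^2$. The false discovery proportion of a set $\hS$ is $\mathrm{FDP}=\#\{j\in\hS:H_j\text{ holds}\}/(|\hS|\vee1)$. For $q,\delta\in(0,1)$, a procedure is \emph{$(q,\delta)$-valid} if $\Prob_P(\mathrm{FDP}>q)\le\delta$ for all $P$ and all $Q$. We measure signal by
\[
\Delta_k(P)=\inf\{\dH(P,P'):\ \text{at least $k$ of the $H_j$ hold under the law }P'\}.
\]

Some signal of this kind is necessary. Suppose a $(q,\delta)$-valid procedure, with $\delta<1/2$, selects more than $m-k$ variables with probability at least $1/2$ under $P$. Under a law with $k'=k+\lceil qm\rceil$ nulls, that event forces $\mathrm{FDP}>q$. Hence
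\begin{equation}\label{eq:necessary}
n\ge(1/2-\delta)^2/\Delta_{k'}(P)^2 .
\end{equation}

\subsection{Constructing the Audit}

The inputs are $Q$, the levels $q$ and $\delta$, and an integer $1\le k\le m/(2r)$. Put
\[
\iota=\frac{\Delta_k(Q)^2}{16\kappa m}.
\]
If $\iota=0$, the audit reports nothing.

\medskip\noindent\textbf{Step 1: Scores for one group.}
Let $A$ be a subset of a block $\mathcal B$ with $|A|\ge k$. Given an observation, draw $G$ from its conditional distribution given $(X,Z)$, independently of $Y$. Set
\[
\Omega=\Sigma^{-1},\qquad \Gamma=\Omega_{AA},\qquad R=(\Omega G)_A,\qquad \Xi=(Y,Z',G_{\mathcal B\setminus A}).
\]
We reveal the residual $R$ gradually, along the path $R_t=tR+B_t$, where $B$ is an independent Brownian bridge on $[0,1]$ with covariance matrix $\Gamma$. Let $\nu_\xi$ be a regular conditional distribution of $R$ given $\Xi=\xi$ under $Q$, and let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. For $0<t<1$, define
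\[
F_\xi(t,w)=\int\frac{\varphi_{(1-t)\Gamma}(x-w)}{\varphi_\Gamma(x)}\,\nu_\xi(dx),\qquad
v_t=\Gamma\,\nabla_w\log F_\Xi(t,R_t).
\]
The vector $v_t$ is the drift of the path as predicted by $Q$. Each coordinate bets on its own predicted drift:
\[
s_j(t)=\int_0^tv_{u,j}\,dR_{u,j},\qquad
\tau=T\wedge\inf\Big\{t:\ \|s(t)\|\ge1\ \text{ or }\ \int_0^t\|v_u\|^2du\ge1\Big\}.
\]
Let $s^A=s(\tau)$, extended by zero outside $A$, and let $a^A=\E_Qs^A$. By Lemma~\ref{lem:group}, $a^A$ has nonnegative entries, and the horizon $T<1$ can be chosen so that $\sum_ja_j^A\ge m\iota$. Fix such a $T$.

\medskip\noindent\textbf{Step 2: Balancing.}
The vector $a^A$ may be concentrated on a few variables, so we mix several groups. Start from $x=0\in\R^m$, and call $j$ \emph{full} when $x_j=\iota$. While some block has at least $k$ indices that are not full, let $A$ be the set of those indices, and add $\lambda_Aa^A$ to $x$, with the largest $\lambda_A$ that keeps every $x_j\le\iota$. Let $S$ be the final set of full indices. The weights $\lambda_A$ sum to at most one (Section~\ref{pf:cert}).

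The \emph{score} $s\in\R^S$ of an observation is the restriction of $s^A$ to $S$ with probability $\lambda_A$, and zero with the remaining probability. All randomization is independent across observations.

\medskip\noindent\textbf{Step 3: Bounding the number of nulls.}
Let $J$ be the smallest odd integer with $J\ge4.5\log(1/\delta)$, and let $\ell=\lfloor n/(2J)\rfloor$. If $\ell=0$, report nothing. Otherwise form $J$ disjoint batches, each with scores $s_1,\dots,s_\ell$ and $s'_1,\dots,s'_\ell$. In each batch, with $\bar s$ and $\bar s'$ the two averages, compute
\begin{gather*}
U=\langle\bar s-\iota\mathbf 1,\ \bar s'-\iota\mathbf 1\rangle,\qquad
W=\ell^{-2}\sum_{i,i'}\langle s_i,s'_{i'}\rangle^2,\\
\widehat\Lambda=\max\{\sqrt{2W},\,100/\ell\},\qquad
\widehat D^2=\max\{2U,\,100\widehat\Lambda/\ell\}.
\end{gather*}
Let $\widehat V$ be the median over the batches of $\widehat D^2/\iota^2$.

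\medskip\noindent\textbf{Step 4: Decision.}
Report $\hS=S$ if $\widehat V\le q|S|$, and $\hS=\emptyset$ otherwise.

\medskip
The guarantees of the audit rest on three properties of the score.

\begin{theorem}\label{thm:cert}
Assume \textup{(A)}. For every law $Q$ with $\Delta_k(Q)>0$, Steps 1 and 2 are well defined, $|S|>m-rk$, and:
\begin{enumerate}
\item[\textup{(C1)}] $\|s\|\le1$ almost surely under every law $P$;
\item[\textup{(C2)}] $\E_Ps_j=0$ for every law $P$ under which $H_j$ holds;
\item[\textup{(C3)}] $\E_Qs=\iota\mathbf 1$ and $\E_Q[ss^\top]\preceq4\iota I$.
\end{enumerate}
\end{theorem}

Any centered CRT statistic satisfies (C2). The difficulty is to obtain the matrix bound in (C3) at the same time, because statistics built separately for each variable can be strongly correlated when the response has interactions. Revealing all residuals along one path makes the scores martingales in a common filtration, up to a drift that the stopping rule controls.

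\subsection{The Audit Controls False Discoveries}

\begin{theorem}\label{thm:valid}
Assume \textup{(A)}. For every $n$, every internal law $P$ and every external fit $Q$,
\[
\Prob_P(\mathrm{FDP}>q)\le\delta .
\]
In particular, the false discovery rate is at most $q+\delta$.
\end{theorem}

By (C2), each null in $S$ contributes exactly $\iota^2$ to $\|\E_Ps-\iota\mathbf 1\|^2$, which $U$ estimates without bias. The statistic $W$ protects against laws $P$ under which the scores are more correlated than $Q$ predicts.

Validity uses the design only through the distribution of $X$ given $Z$, so unlabeled data can be used as in \citet{berrett} and \citet{zhang}. Suppose this distribution is replaced by an independent estimate that satisfies (A) and has the same null sets. The law with the estimated design and the true response distribution has the same true hypotheses as $P$. The bound $\delta$ therefore grows by at most the expected total variation distance between the true and estimated distributions of the $n$ vectors $X$ given the $n$ values of $Z$.

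\subsection{The Audit Needs Order $\sqrt m$ Observations}

\begin{theorem}\label{thm:power}
There is a universal constant $C$ with the following property. Assume \textup{(A)}, let $\delta\le1/2$, and let $P$ be any law with $\Delta_k(P)\ge\varepsilon>0$. If
\[
\chi^2(P\|Q)\le\frac{q\varepsilon^2}{1536\,\kappa}
\qquad\text{and}\qquad
n\ge C\kappa\,\frac{\sqrt m}{q\varepsilon^2}\,\log\frac1\delta ,
\]
then, with probability at least $1-\delta$, the audit reports more than $m-rk$ discoveries and $\mathrm{FDP}\le q$.
\end{theorem}

The bound \eqref{eq:necessary} is the cost of excluding one configuration of nulls. There are exponentially many configurations, and a union bound over them multiplies a cost of this type by $m$. Theorem~\ref{thm:power} shows that a factor of order $\sqrt m$ suffices.

Neither the dimension of $Z$ nor the complexity of the response enters the internal sample size. To illustrate, let $Y\in\{0,1\}$ and let the candidates be independent given $Z$. Write $f$, $f^{\mathrm E}$ and $\widehat f$ for the internal, external and fitted regression functions, and suppose $\eta\le\widehat f\le1-\eta$. With norms taken under the internal design,
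\[
\Delta_k(P)^2\ge\min_{|A|=k}\E\Var(f\mid X_{-A},Z),\qquad
\chi^2(P\|Q)\le\frac{\big(\|f-f^{\mathrm E}\|_2+\|f^{\mathrm E}-\widehat f\|_2\big)^2}{\eta(1-\eta)} .
\]
The first inequality follows from $\dH\ge\dTV$ applied given $(X,Z)$, and the second from the formula for the Bernoulli $\chi^2$ divergence. So it is enough that every group of $k$ candidates explains a fixed amount of variance, and that heterogeneity and external estimation error are below a fixed constant. Any learning method may produce $\widehat f$.

\section{Limits of Borrowing}\label{sec:limits}

In this section $q\le1/64$, and $Z$ is absent except in Theorem~\ref{thm:other}(a). We call a procedure \emph{valid} if it is $(q,1/8)$-valid, or if its false discovery rate is at most $q$ for all $P$ and $Q$. For comparison, Theorem~\ref{thm:power} with $r=1$, $k=m/2$ and $\delta=1/8$ gives $\E|\hS|\ge7m/16$.

\subsection{Sample Size and Heterogeneity}

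\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $m$ be even, $q\ge m^{-1/2}$ and $0<\varepsilon\le1/8$. Let $Q$ be the law \eqref{eq:linear} with $b=8\varepsilon$. Then $\Delta_{m/2}(Q)\ge\varepsilon$, and every valid procedure with input $Q$ satisfies the following.
\begin{enumerate}
\item[\textup{(a)}] If $n\le c\sqrt m/(q\varepsilon^2)$, then $\E_Q|\hS|\le m/3$.
\item[\textup{(b)}] If $n\le cm/\varepsilon^2$, then $\E_P|\hS|\le m/3$ for some Gaussian linear law $P$ with $\Delta_{m/2}(P)\ge\varepsilon$ and $\chi^2(P\|Q)\le1152\,q\varepsilon^2$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:power} in $m$, $q$ and $\varepsilon$, even though the external model is exact. Part (b) locates a threshold in the heterogeneity. When the permitted $\chi^2$ divergence passes from a small to a large multiple of $q\varepsilon^2$, the worst-case cost rises from order $\sqrt m$ to at least order $m$.

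\subsection{Dependence among the Covariates}

\begin{theorem}\label{thm:design}
For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, for all large $m$, there are a design with full support on a finite product space and a law $P$ with binary response for which $\Delta_{\lceil\eta m\rceil}(P)\ge c_\eta$, and yet every valid procedure with input $Q=P$ has $\E_P|\hS|\le m/3$ when $n\le c_\eta m$.
\end{theorem}

So knowledge of the design, which suffices for the CRT, does not by itself give the square-root law.

\subsection{Knockoffs and Internal Data Alone}

\begin{theorem}\label{thm:other}
\textup{(a)} Suppose a procedure satisfies $\Prob(|\hS|\ge l)\le C_0e^{-c_0l}$ for all $l$ whenever $Y\ci X\mid Z$. Then, for every $P$,
\[
\E_P|\hS|\le C_1\{1+n\,I_P(X;Y\mid Z)\},
\]
where $I_P$ is conditional mutual information and $C_1$ depends only on $(c_0,C_0)$. The knockoff filter and the adaptive knockoff filter satisfy the hypothesis with constants depending only on $q$, for any independent side information.

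\textup{(b)} Let the design be uniform on $\{\pm1\}^m$ with $m$ large, and let $n\le2^{m/2}/4$. For every valid procedure without external input there is a law $P$ with $\Delta_1(P)\ge1/8$ and $\Prob_P(\hS\ne\emptyset)\le1/4$.
\end{theorem}

The mutual information is at most $\log2$ for a binary response and for model \eqref{eq:linear}. In these cases knockoff filters need $n\gtrsim m$ to report a constant fraction of the candidates.

\section{Conclusion}\label{sec:conc}

Under (A), an external cohort can bear the whole cost of learning the response. The internal cohort pays only for verification, and the worst-case price is of order $\sqrt m$. Similarity between the cohorts is needed for power but not for validity.

The guarantee concerns the reported set and gives no evidence on a single member. Our results are about sample size: the constants are large, and we do not claim that the exact drift can be computed efficiently for every $Q$. Properties (C1) and (C2) hold for any predictable integrand, so an approximate drift preserves validity. How much power a practical approximation retains is open, as is the exact class of designs that obey the square-root law.

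\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:cert}}\label{pf:cert}

Let $\mathbb W$ be the distribution of Brownian motion with covariance matrix $\Gamma$. We use the following standard facts \citep{revuz}. A strictly positive $\mathbb W$-martingale $L$ on $[0,T]$ with $L_0=1$ is continuous and can be written
\begin{equation}\label{eq:girsanov}
L_t=\exp\Big(\int_0^tv_u^\top\Gamma^{-1}dR_u-\frac12\int_0^tv_u^\top\Gamma^{-1}v_u\,du\Big),
\qquad\int_0^T\|v_u\|^2du<\infty\ \text{a.s.}
\end{equation}
Under $L_T\,d\mathbb W$, the process $N_t=R_t-\int_0^tv_u\,du$ is a Brownian motion with covariance matrix $\Gamma$. It\^o integrals are unchanged by an equivalent change of measure, and can be chosen measurably in a parameter.

\begin{lemma}\label{lem:group}
In Step 1, $s^A$ satisfies \textup{(C1)} and \textup{(C2)}. Moreover $a^A\ge0$ and $\E_Q[s^A(s^A)^\top]\preceq4\operatorname{diag}(a^A)$. For $T$ close enough to $1$, $\sum_ja^A_j\ge\Delta_k(Q)^2/(16\kappa)$.
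\end{lemma}

\begin{proof}
We have $\kappa^{-1}I\preceq\Gamma\preceq I$. Since $\operatorname{Cov}(\Omega G,G)=I$, the vector $R$ is $N(0,\Gamma)$ and independent of $(G_{\mathcal B\setminus A},Z')$. The pair $(R,G_{\mathcal B\setminus A})$ determines $G$. Let $\mathcal F_t=\sigma(\Xi,R_u:u\le t)$.

\emph{The score is defined under every law.} For $t<1$, the bridge from $0$ to $x$, observed on $[0,t]$, has $\mathbb W$-density $\varphi_{(1-t)\Gamma}(x-R_t)/\varphi_\Gamma(x)>0$. Under any law, the path given $\Xi$ is a mixture of such bridges. Its distribution on $[0,T]$ is therefore equivalent to $\mathbb W$.

For every $\xi$, the mixture with weights $\nu_\xi$ has density process $L_t=F_\xi(t,R_t)$, with $L_0=1$. The function $F_\xi$ is smooth for $0<t<1$, because its integrand has Gaussian decay in $x$. By It\^o's formula, \eqref{eq:girsanov} holds with the $v$ of Step 1. So $s(\cdot)$ is a continuous process, defined almost surely under every law, and $\|s(\tau)\|\le1$. This is (C1).

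\emph{Null coordinates.} Let $j\in A$, and let $H_j$ hold under $P$. Write $G_{-j}=G_{\mathcal B\setminus\{j\}}$. The distribution of $Y$ given $(G,Z')$ depends only on $(G_{-j},Z')$. Hence $(\Omega G)_j$ is independent of $(G_{-j},Z',Y)$. For $l\in A\setminus\{j\}$, put $\omega_l=\Omega_{lj}/\Omega_{jj}$ and write
\[
R_{t,l}-\omega_lR_{t,j}=t\{(\Omega G)_l-\omega_l(\Omega G)_j\}+\{B_{t,l}-\omega_lB_{t,j}\}.
\]
The first bracket does not involve $G_j$. The processes in the second bracket are jointly independent of $B_{\cdot,j}$. So the Brownian motion $R_{\cdot,j}$ is independent of $\Xi$ and all the processes $R_{\cdot,l}-\omega_lR_{\cdot,j}$ taken together. It is therefore an $(\mathcal F_t)$-Brownian motion under $P$. Then $s_j(t\wedge\tau)$ is a bounded local martingale, and $\E_Ps_j^A=0$. This is (C2).

\emph{Moments under $Q$.} Put $I_j=\int_0^\tau v_{u,j}^2\,du$, so that $\sum_jI_j\le1$. Under $Q$,
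\[
s_j^A=\int_0^\tau v_{u,j}\,dN_{u,j}+I_j .
\]
The integral has bounded quadratic variation, so $a_j^A=\E_QI_j\ge0$. For $w\in\R^A$, It\^o's isometry and $\Gamma\preceq I$ give
\[
\E_Q\Big(\sum_jw_j\int_0^\tau v_{u,j}\,dN_{u,j}\Big)^2\le\sum_jw_j^2a_j^A .
\]
By Cauchy--Schwarz, $(\sum_jw_jI_j)^2\le\sum_jw_j^2I_j$. Hence $\E_Q(w^\top s^A)^2\le4\sum_jw_j^2a_j^A$.

\emph{Total signal.} Put $a=\sum_ja_j^A$. Let $\mathbb Q$ be the joint distribution of $\Xi$ and the path under $Q$. Let $\mathbb Q_0$ be the product of the $Q$-distribution of $\Xi$ and $\mathbb W$. On $\mathcal F_T$ we have $d\mathbb Q/d\mathbb Q_0=L_T$.

If $\tau<T$, then $\sum_jI_j=1$ or $\|s^A\|=1$. So $\mathbb Q(\tau<T)\le a+\E_Q\|s^A\|^2\le5a$. With norms in $L^2(\mathbb Q_0)$, optional stopping gives
\[
\|\sqrt{L_T}-\sqrt{L_\tau}\|^2\le\E_{\mathbb Q_0}[(L_T+L_\tau)\ind\{\tau<T\}]=2\,\mathbb Q(\tau<T)\le10a .
\]
Since $\dH^2\le\mathrm{KL}$,
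\[
\|\sqrt{L_\tau}-1\|^2\le\E_{\mathbb Q}\log L_\tau=\frac12\E_{\mathbb Q}\int_0^\tau v_u^\top\Gamma^{-1}v_u\,du\le\frac{\kappa a}2 .
\]
Thus $h_T^2:=\|\sqrt{L_T}-1\|^2\le(\sqrt{10}+\sqrt{1/2})^2\kappa a\le15\kappa a$.

Paths are continuous, so the fields $\mathcal F_T$ with $T<1$ generate $\mathcal F_1$. By martingale convergence of the densities with respect to $\mathbb Q+\mathbb Q_0$, we get $h_T\to\dH(\mathbb Q,\mathbb Q_0)$ as $T\uparrow1$.

Under $\mathbb Q_0$, the endpoint $R$ is $N(0,\Gamma)$ and independent of $\Xi$. The triple $(X,Y,Z)$ rebuilt from $(\Xi,R)$ therefore has the correct design, and $Y\ci G_A\mid(G_{\mathcal B\setminus A},Z')$. This implies $H_j$ for every $j\in A$. In case (ii) it follows from injectivity. In case (i) it follows because $G_j$ is independent of $(G_{-j},Z',Y)$. Since $|A|\ge k$, data processing gives $\dH(\mathbb Q,\mathbb Q_0)\ge\Delta_k(Q)$. For $T$ close to $1$ we have $h_T^2\ge\frac{15}{16}\Delta_k(Q)^2$, which proves the last claim.
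\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
In each round of Step 2, $a^A$ is nonnegative, nonzero and supported on indices that are not full. So $\lambda_A$ is finite and at least one index becomes full. The loop ends within $m$ rounds, with fewer than $k$ indices outside $S$ in each block. Hence $|S|>m-rk$. The final vector $x=\sum_A\lambda_Aa^A$ satisfies
\[
m\iota\sum_A\lambda_A\le\sum_jx_j\le m\iota ,
\]
so $\sum_A\lambda_A\le1$. Properties (C1) and (C2) pass to mixtures. Under $Q$, the mixture has mean $x$ and second-moment matrix at most $4\operatorname{diag}(x)$. Restricting to $S$, where $x_j=\iota$, gives (C3).
\end{proof}

\section{Proofs of Theorems~\ref{thm:valid} and~\ref{thm:power}}

Put $d=\E_Ps-\iota\mathbf 1$, $D=\|d\|$, $M=\E_P[ss^\top]$ and $\Lambda=\|M\|_F$.

\begin{lemma}\label{lem:audit}
If $\|s\|\le1$ almost surely, then with probability at least $1-\delta$,
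\[
D^2\le\iota^2\widehat V\le3\max\{D^2,\ 100\Lambda/\ell,\ (100/\ell)^2\}.
\]
\end{lemma}

\begin{proof}
Take two independent averages of $\ell$ i.i.d.\ vectors with mean $\mu$ and covariance $K$. Their inner product has mean $\|\mu\|^2$ and variance $2\mu^\top K\mu/\ell+\|K\|_F^2/\ell^2$.

Apply this to $s-\iota\mathbf 1$, whose covariance lies between $0$ and $M$. We get
\[
\E U=D^2,\qquad\Var U\le2D^2\Lambda/\ell+\Lambda^2/\ell^2 .
\]
Apply it to $ss^\top$, and use $0\le s^\top Ms\le\Lambda$ and $\E[s^\top Ms]=\E\langle s,s'\rangle^2=\Lambda^2$. We get
\[
\E W=\Lambda^2,\qquad
\Var W\le\frac{2\E(s^\top Ms)^2}\ell+\frac{\E\langle s,s'\rangle^4}{\ell^2}\le\frac{2\Lambda^3}\ell+\frac{\Lambda^2}{\ell^2}.
\]
Let $u=\max\{D^2,100\Lambda/\ell\}$ and $w=\max\{\Lambda,100/\ell\}$. The two variances are at most $0.0201u^2$ and $0.0201w^4$. By Chebyshev's inequality, with probability at least $5/6$,
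\[
|U-D^2|\le u/2\qquad\text{and}\qquad|W-\Lambda^2|\le w^2/2 .
\]
On this event $w\le\widehat\Lambda\le\sqrt3\,w$. If $u=D^2$, then $2U\ge D^2$. Otherwise $100\widehat\Lambda/\ell\ge u\ge D^2$. Also $2U\le3u$. So $D^2\le\widehat D^2\le3\max\{D^2,100w/\ell\}$.

The median obeys the same bounds unless at least half of the batches fail. By Hoeffding's inequality this has probability at most $e^{-2J/9}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may assume $\iota>0$ and $\ell\ge1$. Let $V$ be the number of nulls in $S$. By (C2), $d_j=-\iota$ for each of them, so $V\le D^2/\iota^2$. On the event of Lemma~\ref{lem:audit}, $V\le\widehat V$, and Step 4 gives $\mathrm{FDP}\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $\chi^2=\chi^2(P\|Q)$ and $\alpha=m\iota$. Since $\dH(P,Q)\le\chi\le\varepsilon/2$, we have $\Delta_k(Q)\ge\varepsilon/2$. Hence
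\[
\alpha\ge\varepsilon^2/(64\kappa),\qquad\chi^2\le q\alpha/24 .
\]
The score is produced from an observation by the same Markov kernel under $P$ and $Q$. By data processing and Cauchy--Schwarz, $|\E_Pg(s)-\E_Qg(s)|\le\chi\{\E_Qg(s)^2\}^{1/2}$ for bounded $g$.

Take $g(s)=w^\top s$ with $\|w\|=1$. Then (C3) gives $D\le2\chi\sqrt\iota$. Next take $g(s)=s^\top Ks$ with $K$ symmetric and $\|K\|_F=1$. By (C1) and (C3), $\E_Qg(s)^2\le\E_Q\|Ks\|^2\le4\iota$. Therefore
\[
\Lambda\le\|\E_Qss^\top\|_F+2\chi\sqrt\iota\le4\iota\sqrt m+2\chi\sqrt\iota\le5\iota\sqrt m ,
\]
where the last step uses $\chi^2\le m\iota/24$.

Put $\rho=100\sqrt m/(\ell\alpha)$. If $C$ is large enough, then $\rho\le q/30$. On the event of Lemma~\ref{lem:audit},
\[
\widehat V/m\le3\max\{4\chi^2/\alpha,\ 5\rho,\ \rho^2\}\le q/2 .
\]
Since $|S|>m-rk\ge m/2$, the audit reports $S$. On the same event $\mathrm{FDP}\le q$.
\end{proof}

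\section{Proof of Theorem~\ref{thm:lower}}

Let $h=\lceil8qm\rceil$ and $p=h/m$, so that $8q\le p\le9q<1/4$. For $|A|=h$, define a law $P_A$ by
\[
Y=\Big(\frac b{\sqrt m}\mathbf 1+\gamma_A\Big)^{\!\top}X+\sqrt{1-\|\gamma_A\|^2}\;e,\qquad
\gamma_{A,j}=-\frac b{\sqrt m}\cdot\frac{\ind\{j\in A\}-p}{1-p}.
\]
The coefficients vanish on $A$ and exceed $b/\sqrt m$ elsewhere. Also $\|\gamma_A\|^2=b^2p/(1-p)\le1/3$.

The vector $(X,\,Y-b\mathbf 1^\top X/\sqrt m)$ is standard Gaussian under $Q$. Under $P_A$ it is centered Gaussian with covariance $I+E_A$, where $E_A$ has off-diagonal blocks $\gamma_A$ and $\gamma_A^\top$ and is otherwise zero. A Gaussian integral gives
\begin{equation}\label{eq:kernel}
\E_Q\Big[\frac{dP_A}{dQ}\frac{dP_{A'}}{dQ}\Big]=\det(I-E_AE_{A'})^{-1/2}=\frac1{1-\langle\gamma_A,\gamma_{A'}\rangle}.
\end{equation}
In particular, $\chi^2(P_A\|Q)\le2b^2p\le1152\,q\varepsilon^2$.

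\emph{Signal.} Consider $Q$ or any $P_A$, with coefficients $\beta$ and noise level $\sigma\le1$. Any set $K$ of $m/2$ indices has $\|\beta_K\|\ge b/2$. The event $\{(\beta_K^\top X_K)(Y-\beta_{-K}^\top X_{-K})>0\}$ has probability
\[
\frac12+\frac1\pi\arctan\frac{\|\beta_K\|}\sigma\ge\frac12+\frac b8 .
\]
Now take a law under which $H_j$ holds for all $j\in K$. It is invariant under resampling each such $X_j$, so $X_K$ is independent of $(X_{-K},Y)$. The event then has probability at most $1/2$. Hence $\Delta_{m/2}\ge b/8=\varepsilon$ for $Q$ and for every $P_A$.

\emph{Part (b).} Draw $A$ uniformly and the data from $P_A$, and write $\bar\E$ for the expectation. Either form of validity gives
\[
\bar\E|A\cap\hS|\le qm+h/8\le h/4 .
\]
Draw $j$ uniformly from $A$ and $l$ uniformly from $A^c$, and let $A'=(A\setminus\{j\})\cup\{l\}$. Then $A'$ is uniform and $j$ is uniform on its complement. We have
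\[
\mathrm{KL}(P_A\|P_{A'})=\frac{\|\gamma_A-\gamma_{A'}\|^2}{2(1-\|\gamma_A\|^2)}\le\frac{8b^2}{3m}.
\]
For $n\le cm/\varepsilon^2$ with $c$ small, Pinsker's inequality gives $\dTV(P_A^n,P_{A'}^n)\le1/24$. Comparing the probabilities of $\{j\in\hS\}$ under the two laws yields
\[
\frac{\bar\E|A^c\cap\hS|}{m-h}\le\frac{\bar\E|A\cap\hS|}h+\frac1{24}\le\frac7{24}.
\]
So $\bar\E|\hS|\le7m/24$, and some $P_A$ proves (b).

\emph{Part (a).} Since $q\ge m^{-1/2}$, the condition of (a) implies that of (b). Let $\bar P_n$ be the average of the $P_A^n$. It remains to show that $\dTV(\bar P_n,Q^n)\le1/24$.

Let $A$ and $A'$ now be independent and uniform. Put $\lambda=2nb^2/\{m(1-p)^2\}$ and
\[
y=2n\langle\gamma_A,\gamma_{A'}\rangle=\lambda(|A\cap A'|-mp^2).
\]
By \eqref{eq:kernel} and the inequality $(1-x)^{-1}\le e^{2|x|}$ for $|x|\le1/2$,
\[
\chi^2(\bar P_n\|Q^n)\le\E e^{|y|}-1\le\E|y|+2(\E\cosh y-1).
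\]
A convex function of a hypergeometric variable has no larger mean than the same function of the corresponding binomial variable \citep[Theorem~4]{hoeffding}, here $\mathrm{Bin}(h,p)$. Put $\zeta=\lambda p\sqrt m$, so that $\lambda\le\zeta$. If $\zeta\le1$, this comparison gives $\E|y|\le\zeta$ and $\E\cosh y\le e^{\zeta^2}$. Finally, $\zeta$ is at most a universal multiple of $nq\varepsilon^2/\sqrt m\le c$. Taking $c$ small completes the proof. \qed

\section{Proof of Theorem~\ref{thm:design}}

The construction uses parity-based secret sharing. Choose an integer $L$ with $2^{-L}\le\eta/2$. Put $c_1=\min\{10^{-4},\eta^2/(4L)\}$ and $N=\lfloor e^{c_1m}\rfloor$. For large $m$ there are proper subsets $A_1,\dots,A_N$ of $\{1,\dots,m\}$ such that:
\begin{enumerate}
\item[(i)] any $L$ of them have fewer than $\eta m$ common elements;
\item[(ii)] for each set $K$, fewer than $10^4$ indices $i$ are \emph{exceptional}, meaning that $|A_i\cap K|<|K|/2-m/100$.
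\end{enumerate}
To see this, draw the sets independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $N^Le^{-\eta^2m/2}$, and (ii) fails with probability at most $2^m(Ne^{-2m/10^4})^{10^4}\le(2/e)^m$. Some set is improper with probability at most $N2^{-m}$. All three bounds tend to zero.

\emph{The design.} Let $\theta$ be a uniform sign. Given $\theta$, let $\sigma_1,\dots,\sigma_N$ be independent signs with mean $\theta/2$. For each $i$, independently draw signs $(\sigma_{ij})_{j\notin A_i}$ uniformly subject to having product $\sigma_i$. Set $X_j=(\sigma_{ij}:A_i\not\ni j)$. This design has full support.

Let $Y\in\{\pm1\}$. Define $P_i$ by $\E[Y\mid X]=\sigma_i/2$, and let $P=N^{-1}\sum_iP_i$. Under $P_i$, every $j\in A_i$ is null.

\emph{Signal.} Let $|A|\ge\eta m$, and let $H_j$ hold under $P'$ for all $j\in A$. By full support, the regression function $f'$ of $P'$ depends only on $X_{-A}$. If $A\not\subset A_i$, then $X_{-A}$ misses a factor of $\sigma_i$, and the remaining factors are independent noise. By (i), $X_{-A}$ is therefore informative about $\theta$ only through fewer than $L$ of the $\sigma_i$. The posterior odds of $\theta$ lie in $[3^{-L},3^L]$, so $\Var(\theta\mid X_{-A})\ge3^{-L}$.

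The regression function $f$ of $P$ satisfies $\|f-\theta/4\|_2\le N^{-1/2}$. Hence, for large $m$,
\[
\dH(P,P')\ge\tfrac12\|f-f'\|_2\ge\tfrac12\big(3^{-L/2}/4-N^{-1/2}\big)\ge3^{-L/2}/16 .
\]

\emph{Indistinguishability.} Let $n\le c_1m/2$, so that $3^n/N\to0$. The ratios $g_i=dP_i/dP$ are at most $3$, average to $1$, and are exchangeable under $P$. Since $\E_Pg_i^2\ge1$, it follows that $\E_Pg_ig_l\le1$ for $i\ne l$. Thus
\[
\chi^2\Big(N^{-1}\sum_iP_i^n\,\Big\|\,P^n\Big)\le3^n/N\to0 .
\]
Draw $i$ uniformly and the data from $P_i$, and write $\bar\E$ for the expectation. By (ii) and $g_i\le3$, the index $i$ is exceptional for $\hS$ with probability at most $10^4\cdot3^n/N\to0$. Validity then gives
\[
\tfrac12\bar\E|\hS|-m/100-o(m)\le\bar\E|A_i\cap\hS|\le(1/64+1/8)m .
\]
So $\bar\E|\hS|\le0.31m+o(m)$. By the $\chi^2$ bound, $\E_P|\hS|\le m/3$ for large $m$. Take $c_\eta=\min\{c_1/2,\,3^{-L/2}/16\}$. \qed

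\section{Proof of Theorem~\ref{thm:other}}

(a) Let $P_0$ have the same $(X,Z)$ and $(Y,Z)$ marginals as $P$, with $Y\ci X\mid Z$. Then $\mathrm{KL}(P^n\|P_0^n)=nI_P(X;Y\mid Z)$. The Donsker--Varadhan inequality gives
\[
\tfrac12c_0\,\E_P|\hS|\le nI_P(X;Y\mid Z)+\log\E_{P_0}e^{c_0|\hS|/2}.
\]
The last term is bounded in terms of $(c_0,C_0)$.

Both knockoff filters inspect the signs of the nonzero knockoff statistics one at a time. They report the positive signs not yet inspected, and only if these make up a fraction at least $1/(1+q)$ of the uninspected signs. Under $P_0$ the signs, listed in the order of inspection continued to the end, are independent and uniform \citep{candes,ren}. If $|\hS|\ge l\ge1$, then for some $l'\ge l$ the last $l'$ signs contain such a fraction of positives. By Hoeffding's inequality, this has probability at most $\sum_{l'\ge l}\exp\{-2l'(\frac1{1+q}-\frac12)^2\}$.

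(b) For a uniformly random $f:\{\pm1\}^m\to\{\pm1\}$, let $P_f$ have $Y\in\{\pm1\}$ and $\E[Y\mid X]=f(X)/2$. The $n$ design points are distinct with probability at least $31/32$. On that event the responses, averaged over $f$, are independent uniform signs, as under the global null. Hence the average of $\Prob_{P_f}(\hS\ne\emptyset)$ is at most $1/8+1/32$.

With probability tending to one, $f$ changes sign on at least a quarter of the edges of the cube in every direction. For such $f$, any function $f'$ that ignores one coordinate has $\|f/2-f'\|_2\ge1/4$, so $\Delta_1(P_f)\ge1/8$. For large $m$, one such $f$ has $\Prob_{P_f}(\hS\ne\emptyset)\le1/4$. \qed

\end{document}
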